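# The Optimal Price of Misspecification in Efficient Active Learning with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

Abstention lets an active learner reach excess error $\varepsilon$ with $\mathrm{polylog}(1/\varepsilon)$ labels. The efficient algorithm of Zhu and Nowak (2022) does this through a regression oracle, but needs a model that is correct up to $\varepsilon$ at every point. They left open what efficient learners can achieve under general approximation error. We answer this question with a regression-oracle algorithm that uses $\mathrm{polylog}(1/\varepsilon)$ labels on *every* distribution. Its Chow's excess error is at most $\varepsilon$ plus a penalty: pointwise model errors below order $\gamma/\sqrt\theta$ cost nothing, and a larger error $t$ costs $O(t^2/\gamma)$. Here $\gamma$ is the abstention parameter and $\theta$ is the value function disagreement coefficient. Both the threshold and the quadratic cost are optimal up to constants, since improving either requires $\exp(\widetilde\Omega(\theta))$ oracle calls or examples. We also obtain *constant* label complexity under arbitrary misspecification, and a penalty-free agnostic guarantee against the randomized classifiers induced by the model.

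## 1 Introduction

Active learning tries to replace a large labeled sample by a few well-chosen label queries. Under the standard excess error, the savings cannot be exponential without noise conditions (Kääriäinen, 2006; Castro and Nowak, 2008). They can be exponential once the classifier may abstain at cost $\frac12-\gamma$ (Chow, 1970).

There are two main results of this kind. Puchkin and Zhivotovskiy (2021) compete with the best classifier in a class on every distribution, but their algorithm is not efficient. Zhu and Nowak (2022) need only a least-squares oracle for a class of regression functions. In exchange, the class must contain the conditional probability of the label, or a function within $\varepsilon$ of it everywhere. Their paper ends by asking how computational efficiency relates to general approximation error.

The question matters because the assumption tightens as $\varepsilon$ decreases, which is when exponential savings are of interest. For any fixed imperfect model, the guarantee is eventually silent. Passive least squares has no such defect, as its error degrades continuously with the quality of the model.

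We show that the assumption can be removed entirely, and we determine up to constants the price that an oracle-efficient learner pays for removing it.

### 1.1 Problem setting

Examples $(x,y)\in\mathcal X\times\{0,1\}$ are i.i.d., with marginal $\mu$ on $\mathcal X$ and $\eta(x):=\mathbb P(y=1\mid x)$. The learner sees $x$ and may query $y$. We assume nothing about $\mu$ or $\eta$. Throughout, $\varepsilon,\delta,\gamma\in(0,\frac12)$, the letters $c,C$ denote universal positive constants, and the usual measurability conventions apply.

**Function approximation.** The learner has a class $\mathcal F\subseteq[0,1]^{\mathcal X}$ of pseudo dimension at most $d$, where $d\ge1$. It induces the classifiers $\mathcal H_{\mathcal F}=\{h_f:f\in\mathcal F\}$, with $h_f=\mathbb 1(f\ge\frac12)$. We define the *approximation error at tolerance $\kappa$* by
$$
A_\kappa(f):=\mathbb E\big[(f-\eta)^2\,\mathbb 1(|f-\eta|>\kappa)\big],\qquad A_\kappa:=\inf_{f\in\mathcal F}A_\kappa(f).
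$$
Thus $A_0$ is the usual squared approximation error, and $A_\kappa=0$ if some $f\in\mathcal F$ is uniformly within $\kappa$ of $\eta$.

**Regression oracle.** Given triples $(w_i,x_i,z_i)$ with $w_i\ge0$ and $z_i\in\{0,1\}$, the oracle returns a minimizer of $\sum_i w_i(f(x_i)-z_i)^2$ over $\mathcal F$. A target $z\in[0,1]$ of weight $w$ is simulated by the two triples $(wz,x,1)$ and $(w(1-z),x,0)$. We measure computation by the number of oracle calls.

**Chow's excess error.** For $\widehat h:\mathcal X\to\{0,1,\bot\}$, where $\bot$ denotes abstention, let
$$
\mathrm{err}_\gamma(\widehat h):=\mathbb P\big(\widehat h(x)\notin\{y,\bot\}\big)+(\tfrac12-\gamma)\,\mathbb P\big(\widehat h(x)=\bot\big).
$$
Let $h^\star=\mathbb 1(\eta\ge\frac12)$ be the Bayes classifier and $\mathrm{err}$ the misclassification probability. Chow's excess error is $\mathrm{exc}_\gamma(\widehat h):=\mathrm{err}_\gamma(\widehat h)-\mathrm{err}(h^\star)$. Following Zhu and Nowak (2022), an abstention at $x$ is *proper* if $|\eta(x)-\frac12|\le\gamma$.

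### 1.2 Why does misspecification mislead an active learner?

Suppose the learner has narrowed its queries to a region of probability $2^{-m}$. Sampling from that region magnifies any model error located there by $2^m$. Even a tiny approximation error can eventually dominate the regression problem. From then on the confidence intervals may be wrong, and the learner is not told when this happens.

We do not try to keep the intervals valid. Once the interval at a point is narrow, we freeze the prediction there, and we refit on the points that remain.

Let $\Psi_m$ be the least squared error that $\mathcal F$ attains on the region remaining in epoch $m$. Suppose the fit of that epoch is poor on the points it freezes. Then the same function witnesses that $\Psi_{m+1}$ is smaller than $\Psi_m$ by about the amount of that error. These decreases telescope. The approximation error is therefore charged once over the whole run, with no factor depending on the class or on the number of epochs.

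### 1.3 Contributions and paper organization

Our bounds involve the value function disagreement coefficient $\theta$ (Definition 1). For linear classes it is at most the dimension.

**Theorem 1 (Informal).** *On every distribution, an oracle-efficient algorithm with $\widetilde O(\theta d/\gamma^2)\cdot\mathrm{polylog}(1/\varepsilon)$ labels achieves*
$$
\mathrm{exc}_\gamma(\widehat h)\le\varepsilon+O\big(A_{c\gamma/\sqrt\theta}\,/\,\gamma\big).
$$

The tolerated misspecification thus rises from $\varepsilon$ to a level independent of $\varepsilon$. Beyond that level, the bound is at least as good, up to a constant, as the standard bound for passive least squares. The next result shows that neither part can be improved.

**Theorem 2 (Informal).** *For every error size $t\gtrsim\gamma/\sqrt\theta$, a learner that accesses $\mathcal F$ through the regression oracle must pay $\Omega(t^2/\gamma)$ per unit of probability on which the model errs by $t$, unless it uses $\exp(\widetilde\Omega(\theta))$ oracle calls or examples.*

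For $t\le\gamma$, the hard instances have Massart noise and $h^\star\in\mathcal H_{\mathcal F}$, and an inefficient learner solves them exactly with polynomially many labels. So a regression oracle cannot efficiently deliver the guarantee of Puchkin and Zhivotovskiy (2021) for $\mathcal H_{\mathcal F}$. We also show that above the same threshold, exponential label savings can be impossible for any learner.

**Theorem 3 (Informal).** *The following hold on every distribution, with oracle-efficient algorithms.*

1. *For finite $\mathcal F$, Theorem 1 holds with a number of labels independent of $\varepsilon$, with the eluder dimension in place of $\theta$.*
2. *With $\mathrm{polylog}(1/\varepsilon)$ labels, one can achieve $\mathrm{err}_\gamma(\widehat h)\le\inf_{f\in\mathcal F}\mathbb E|f(x)-y|+\varepsilon$.*

**Paper organization.** Section 2 presents the main algorithm, Section 3 the lower bounds, and Section 4 the two extensions. Proofs are in the appendices.

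### 1.4 Additional related work

Regression-oracle active learning was developed under realizability by Krishnamurthy et al. (2019). Our complexity measures come from Russo and Van Roy (2013) and Foster et al. (2020).

The closest work beyond realizability is that of Ganju et al. (2025). They refit on the uncertain region in each epoch and output a piecewise classifier, and our Algorithm 1 has the same skeleton. Their guarantee requires a convex class whose best fit on every subregion preserves the Bayes decisions with a margin. Ours requires neither condition. Our telescoping argument resembles the be-the-leader lemma of Kalai and Vempala (2005).

For linear bandits with uniformly bounded misspecification, a statistical threshold at the gap divided by the square root of the dimension is known (Du et al., 2020; Lattimore et al., 2020; Zhang et al., 2023). In passive regression, Amortila et al. (2024) show that least squares can concentrate a small uniform error on a small region. They avoid this with an estimator that is not known to be tractable, and they raise the computational question. Our lower bound applies to every algorithm built on least-squares calls.

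That lower bound draws on three established ideas: hiding a function from an optimization oracle (Hazan and Koren, 2016), moment matching (Diakonikolas et al., 2017), and splitting a sum into its largest terms and the rest (Montgomery-Smith, 1990).

Section 4.2 uses the observation that abstention supplies curvature (Bousquet and Zhivotovskiy, 2021). It also uses sensitivity sampling (Langberg and Schulman, 2010; Wang et al., 2020). Without abstention, label-efficient $\ell_1$ regression over linear classes is known up to a multiplicative factor in the loss (Chen and Dereziński, 2021; Parulekar et al., 2021).

## 2 Efficient active learning under general approximation error

We use a single-scale version of the coefficient of Foster et al. (2020), with the supremum over marginals introduced by Zhu and Nowak (2022).

**Definition 1 (Value function disagreement coefficient).** For $\Delta>0$,
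$$
\theta(\mathcal F,\Delta):=1\vee\sup_{f_0\in\mathcal F,\ \nu,\ r>0}\ \frac{\Delta^2}{r^2}\,\nu\Big\{x:\exists f\in\mathcal F,\ |f(x)-f_0(x)|>\Delta,\ \int(f-f_0)^2d\nu\le r^2\Big\}.
$$
Here $\nu$ ranges over probability measures or, equivalently by scaling, over finite measures. We write $\theta:=\theta(\mathcal F,\gamma/3)$.

This $\theta$ is no larger than the coefficient in the efficient algorithm of Zhu and Nowak (2022, Theorem 5).

---

**Algorithm 1** Active learning with abstention and frozen predictions

Set $M=\lceil\log_2(1296\,\theta/\varepsilon)\rceil$ and $n=\lceil C\gamma^{-2}(d\log\frac{\theta d}{\varepsilon\gamma}+\log\frac1\delta)\rceil$. Set $\beta=32n\gamma^2$, $a=\gamma/48$ and $R_1=\mathcal X$.

For epoch $m=1,\dots,M$:

1. Draw $N_m=2^mn$ fresh points and query those in $R_m$. Let $S_m$ be the resulting labeled sample.
2. Compute $\widehat f_m\in\arg\min_{f\in\mathcal F}\sum_{(x,y)\in S_m}(f(x)-y)^2$.
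3. Call $x$ *unresolved* if some $z\in\{0,a,2a,\dots\}\cap[0,1]$ with $|z-\widehat f_m(x)|\ge18a$ satisfies
$$
\min_{f\in\mathcal F}\Big\{\sum_{S_m}(f-\widehat f_m)^2+\frac{\beta}{a^2}(f(x)-z)^2\Big\}\le2\beta .
$$
4. Implicitly define $R_{m+1}=\{x\in R_m: x\text{ is unresolved}\}$ and $L_m=R_m\setminus R_{m+1}$.

Let $\widehat g=\widehat f_m$ on $L_m$ for each $m$, and $\widehat g=1$ elsewhere. Return $\widehat h$, which abstains where $|\widehat g-\frac12|\le\gamma/2$ and equals $\mathbb 1(\widehat g\ge\frac12)$ otherwise.

---

Step 3 asks whether some function nearly agrees with $\widehat f_m$ on the sample and still differs from it at $x$. It is a simple variant of the confidence-bound computations of Krishnamurthy et al. (2019) and Foster et al. (2018), and it needs no convexity.

**Theorem 4.** *Let $\kappa=\gamma/(36\sqrt\theta)$. For every distribution, with probability at least $1-\delta$, Algorithm 1 returns $\widehat h$ with*
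$$
\mathrm{exc}_\gamma(\widehat h)\le\varepsilon+\frac{240A_\kappa}{\gamma},\qquad \mathbb P\big(\widehat h(x)=\bot,\ |\eta(x)-\tfrac12|>\gamma\big)\le\frac{240A_\kappa}{\gamma^2},\tag{1}
$$
*and the number of labels it queries is*
$$
O\Big(\frac{\theta}{\gamma^2}\Big(d\log\frac{\theta d}{\varepsilon\gamma}+\log\frac1\delta\Big)\log\frac\theta\varepsilon\Big).
$$
*It makes $\widetilde O(\theta d/(\varepsilon\gamma^3))$ oracle calls. Evaluating $\widehat h$ at a point takes $O(M/\gamma)$ calls.*

We comment on several features of the result.

- **Small errors are free.** If some $f\in\mathcal F$ is uniformly within $\kappa$ of $\eta$, the excess error is at most $\varepsilon$ and almost every abstention is proper. Zhu and Nowak (2022, Theorem 9) require uniform error at most $\varepsilon$.
- **Large errors are not amplified by $\theta$.** If $f$ is within $\kappa$ of $\eta$ outside a set of probability $p$, the penalty is $O(p/\gamma)$.
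- **Comparison with passive learning.** The standard analysis of passive least squares gives excess error $\varepsilon+O(A_0/\gamma)$ from $\widetilde O(d/(\varepsilon\gamma))$ labels. Since $A_\kappa\le A_0$, we match this bound with $\mathrm{polylog}(1/\varepsilon)$ labels.
- **Prior knowledge.** The algorithm knows nothing about $A_\kappa$. It uses $\theta$ only inside logarithms, so a crude upper bound on $\theta$ suffices.

The same estimate also gives a guarantee without abstention.

**Corollary 1.** *On the event of Theorem 4, the classifier $\check h=\mathbb 1(\widehat g\ge\frac12)$ satisfies*
$$
\mathrm{err}(\check h)-\mathrm{err}(h^\star)\le\varepsilon+\frac{240A_\kappa}{\gamma}+\mathbb E\big[|2\eta-1|\,\mathbb 1(|2\eta-1|\le\gamma)\big].
$$

The last term vanishes under Massart noise with margin $\gamma$. Under Tsybakov noise with exponent $\alpha$ it is $O(\gamma^{1+\alpha})$. Taking $\gamma\asymp\varepsilon^{1/(1+\alpha)}$ then gives the familiar $\widetilde O(\theta d\,\varepsilon^{-2/(1+\alpha)})$ label bound, now with an explicit misspecification term.

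## 3 Optimality of the penalty

### 3.1 A lower bound for oracle-efficient learners

An *oracle learner* is told $\mathcal X$, $\mu$ and the numerical parameters, and it may read the label of every example it draws. It learns about $\mathcal F$ only through oracle calls, and it must work however the oracle breaks ties. Algorithm 1 is an oracle learner.

For the lower bound we make the oracle stronger. A call may have any size and arbitrary real weights and targets, and it returns the full table of a minimizer. All other computation is free. Below, $\mathfrak e(\mathcal F,\Delta)$ is the eluder dimension at scale $\Delta$, defined in Appendix A.

**Theorem 5.** *Let $\gamma\le\frac1{100}$, $\theta_0\ge C\log\frac1\gamma$ and $C\gamma/\sqrt{\theta_0}\le t\le\frac14$. Consider any oracle learner that uses at most $\exp\big(c\,\theta_0/\log(\theta_0/\gamma)\big)$ examples and oracle calls. There are a finite class $\mathcal F$, an oracle for it, a distribution, and $\bar f\in\mathcal F$ such that:*

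*(a) $\log_2|\mathcal F|\le\theta_0$, and $\theta(\mathcal F,\Delta),\ \mathfrak e(\mathcal F,\Delta)\le\theta_0$ for all $\Delta\le8\gamma$.*

*(b) $|\bar f-\eta|$ takes values in $\{0,t\}$, and $A:=\mathbb E(\bar f-\eta)^2\ge\min(t,\gamma)^2/3$.*

*(c) With probability at least $0.9$, the learner's output has $\mathrm{exc}_\gamma(\widehat h)\ge A/(256\gamma)$.*

*If $t\le\gamma$, then in addition (a) holds for all $\Delta$, $|\eta-\frac12|>\gamma$ everywhere, and $h_{\bar f}=h^\star$. In that case, empirical risk minimization over $\mathcal H_{\mathcal F}$ finds $h^\star$ with probability at least $0.9$ from $O(\theta_0^3/\gamma^2)$ labels.*

To compare this with Theorem 4, suppose an oracle learner with polynomial resources guarantees
$$
\mathrm{exc}_\gamma(\widehat h)\le\varepsilon+\inf_{f\in\mathcal F}\mathbb E\,\Phi(|f-\eta|),\qquad\Phi(0)=0,
$$
on all classes with $\theta,d\le\theta_0$, for some large $\theta_0$. Taking $\varepsilon=\min(t,\gamma)^2/(1536\gamma)$ in Theorem 5 forces $\Phi(t)\ge t^2/(512\gamma)$ for every $t\in[C\gamma/\sqrt{\theta_0},\frac14]$. Theorem 4 achieves
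$$
\Phi(t)=\frac{240\,t^2}{\gamma}\,\mathbb 1\Big(t>\frac{\gamma}{36\sqrt{\theta_0}}\Big).
$$

The transition is therefore abrupt. Under uniform misspecification $t\le\gamma$, the best efficiently attainable excess error is arbitrarily small below the threshold and of order $t^2/\gamma$ above it. Theorem 5 is unconditional, but it concerns oracle access only. It does not rule out algorithms that exploit the structure of a particular class.

### 3.2 The threshold also limits label savings

Unlimited computation overcomes the instances of Theorem 5 when $t\le\gamma$. It does not restore exponential savings for all classes.

**Proposition 1.** *Let $\gamma\le\frac1{100}$, $\theta_0\ge36$ and $\varepsilon\le\gamma/8$. There is a class with pseudo dimension at most $2$ and $\theta\le\theta_0$ that has the following property. Suppose a learner achieves $\mathrm{exc}_\gamma\le\varepsilon$ with probability at least $\frac12$ whenever $\inf_{f\in\mathcal F}\|f-\eta\|_\infty\le2\gamma/\sqrt{\theta_0}$. Then it needs $\Omega(\gamma/\varepsilon)$ labels.*

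## 4 Extensions

### 4.1 Constant label complexity

Zhu and Nowak (2022, Theorem 8) show that for a finite class containing $\eta$, the number of labels need not depend on $\varepsilon$. This also survives arbitrary misspecification. Let
$$
\mathfrak e=\max\{1,\ \mathfrak e(\mathcal F,\gamma/6),\ \mathfrak e(\mathcal F,\gamma/3)\},\qquad \kappa=\frac{\gamma}{210\sqrt{\mathfrak e}},\qquad J=\lceil\log_2\kappa^{-2}\rceil .
$$

**Algorithm 2** is Algorithm 1 with three changes.

1. It sets $n=\lceil C\gamma^{-2}\log(|\mathcal F|J/\delta)\rceil$.
2. It reuses data. Epoch $m$ draws only $N_m-N_{m-1}$ new points, where $N_0=0$, and $S_m$ contains all examples labeled so far.
3. If a query would exceed a budget of $C\mathfrak enJ$ labels, it stops and forms $\widehat g$ from the completed epochs.

**Theorem 6.** *Let $\mathcal F$ be finite. For every distribution, with probability at least $1-\delta$, the output of Algorithm 2 satisfies (1) with $\kappa=\gamma/(210\sqrt{\mathfrak e})$. It always queries $O\big(\mathfrak eJ\gamma^{-2}\log(|\mathcal F|J/\delta)\big)$ labels, a number independent of $\varepsilon$.*

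By Theorem 5(a), the threshold $\gamma/\sqrt{\mathfrak e}$ is again optimal. Since small errors are free, the label bound extends to infinite classes that have a finite uniform $\kappa/2$-net. Running the algorithm on the net replaces $A_\kappa$ by at most $4A_{\kappa/2}$.

### 4.2 An agnostic guarantee with no penalty

Theorem 5 rules out competing with the thresholded classifiers $h_f$. A regression function also induces a *randomized* classifier, which predicts $1$ with probability $f(x)$ and has error $\mathbb E|f(x)-y|$. Against these classifiers no penalty is needed. Let $\bar\theta=\sup_{\Delta>0}\theta(\mathcal F,\Delta)$.

**Theorem 7.** *Suppose the regression oracle accepts real targets. There is an algorithm that, for every distribution, with probability at least $1-\delta$, returns a randomized classifier with*
$$
\mathrm{err}_\gamma(\widehat h)\le\inf_{f\in\mathcal F}\mathbb E|f(x)-y|+\varepsilon .
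$$
*It uses $O\big(\bar\theta d\,\gamma^{-2}\log^4\frac{d}{\varepsilon\gamma\delta}\big)$ labels and $\mathrm{poly}(d,1/\varepsilon,\log(1/\delta))$ oracle calls.*

For $\{0,1\}$-valued $\mathcal F$, the benchmark is that of Puchkin and Zhivotovskiy (2021). For a $[0,1]$-valued linear class with parameters in a ball or an explicit polytope, $\bar\theta$ and $d$ are at most the dimension, and the oracle is a convex quadratic program. The algorithm then runs in polynomial time with no assumption on the marginal or the labels.

## A Complexity measures

Fix $\Delta>0$ and a center $f_0\in\mathcal F$. Consider pairs $(x_1,f_1),\dots,(x_k,f_k)$ in $\mathcal X\times\mathcal F$ with $|f_i(x_i)-f_0(x_i)|>\Delta$ for every $i$. They form an *eluder sequence* if
$$
\sum_{j<i}(f_i(x_j)-f_0(x_j))^2\le\Delta^2\quad\text{for every }i.
$$
They form a *star* if the same holds with the sum over $j\ne i$. In either case the points are distinct, and so are $f_0,\dots,f_k$. Let $\mathfrak e(\mathcal F,\Delta)$ and $\mathfrak s(\mathcal F,\Delta)$ be the greatest lengths of an eluder sequence and of a star, over all centers.

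The eluder bound below is due to Foster et al. (2020). We include a short proof that also gives the star bound.

**Lemma 1.** $\theta(\mathcal F,\Delta)\le1\vee4\,\mathfrak s(\mathcal F,\Delta)\le1\vee4\,\mathfrak e(\mathcal F,\Delta)$.

*Proof.* Let $W$ be the set in Definition 1, with $w=\nu(W)>0$. Draw $k=\lfloor w\Delta^2/(2r^2)\rfloor+1$ points independently from $\nu$ conditioned on $W$, and let $f_i$ witness that $x_i\in W$. The sum $\sum_{j\ne i}(f_i-f_0)^2(x_j)$ has mean at most $(k-1)r^2/w\le\Delta^2/2$. By Markov's inequality it is at most $\Delta^2$ with probability at least $\frac12$. The indices for which this happens form a star. Hence $\mathfrak s\ge k/2\ge w\Delta^2/(4r^2)$. Every star is an eluder sequence, which gives the second inequality. ∎

## B Concentration results

On any $N\ge2$ points and for $u\le\frac12$, the class $\mathcal F$ has a sup-norm $u$-cover of size $(N/u)^{O(d)}$ (Anthony and Bartlett, 1999, Theorem 12.2). We write $P$ for expectation and $P_N$ for the average over $N$ i.i.d. draws.

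**Lemma 2.** *Let $N\ge16$. Let $\mathcal G$ be a class of $[-1,1]$-valued functions that has a sup-norm $\frac1{2N}$-cover of size at most $\mathcal N$ on every $2N$ points. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*
$$
|P_Ng-Pg|\le\sqrt{sPg^2}+s,\qquad s=C\log(2\mathcal N/\delta)/N .
$$

*Proof.* After rescaling to $[0,1]$, Theorem 6 of Maurer and Pontil (2009) gives $Pg-P_Ng\le\sqrt{s'P_Ng^2}+s'$ uniformly over $\mathcal G$, where $s'=O(\log(2\mathcal N/\delta)/N)$. Apply it also to $-\mathcal G$ and to $\{-g^2:g\in\mathcal G\}$. The last application gives $P_Ng^2\le2Pg^2+3s'$, which we substitute into the first two. ∎

**Lemma 3 (Time-uniform Freedman inequality).** *Let $(Z_i)$ be adapted with $|Z_i|\le1$, and let $0<\xi\le\frac12$. Write $\mathbb E_i$ for expectation given the past. With probability at least $1-2\delta$, for all $T$,*
$$
\Big|\sum_{i\le T}(Z_i-\mathbb E_iZ_i)\Big|\le\xi\sum_{i\le T}\mathbb E_iZ_i^2+\frac{\log(1/\delta)}{\xi}.
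$$

*Proof.* Since $e^u\le1+u+u^2$ for $|u|\le1$, the processes $\exp\big(\pm\xi\sum(Z_i-\mathbb E_iZ_i)-\xi^2\sum\mathbb E_iZ_i^2\big)$ are supermartingales. Apply Ville's inequality to each. ∎

## C Proofs of results in Section 2

We use notation that also covers Algorithm 2. Let $\kappa\le\gamma/(36\sqrt\theta)$, and set
$$
J=\lceil\log_2\kappa^{-2}\rceil,\qquad\Lambda=\{2^{-i/2}:0\le i\le J\},\qquad r_m^2=\gamma^22^{-m}.
$$
Note that $\beta=32N_mr_m^2$ for every $m$.

Each epoch has a weight function $v_m$, and we write $\|g\|_m^2=\int v_mg^2\,d\mu$. For Algorithm 1, $v_m=\mathbb 1_{R_m}$. The supporting lemmas use only that
$$
v_m=1\text{ on }R_m,\qquad 0\le v_{m+1}\le v_m/2\text{ outside }R_{m+1}.\tag{2}
$$

Let $\mathcal E$ be the event that, for all $m\le M$, $f,g\in\mathcal F$ and $\lambda\in\Lambda$,
$$
\Big|\frac1{N_m}\sum_{S_m}(f-g)^2-\|f-g\|_m^2\Big|\le\frac12\|f-g\|_m^2+\frac{r_m^2}2,\tag{3}
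$$
$$
\Big|\frac1{N_m}\sum_{S_m}\big[(f-y)^2-(\eta-y)^2\big]-\|f-\eta\|_m^2\Big|\le\frac\lambda3\|f-\eta\|_m^2+\frac{r_m^2}{3\lambda}.\tag{4}
$$
We will also need the condition
$$
\kappa^2\int v_m\,d\mu\le2r_m^2.\tag{5}
$$

**Proof of Theorem 4 and Corollary 1.** Condition on the epochs before $m$. Apply Lemma 2 to the functions $\mathbb 1_{R_m}(f-g)^2$ and $\mathbb 1_{R_m}[(f-y)^2-(\eta-y)^2]$. Their means are $\|f-g\|_m^2$ and $\|f-\eta\|_m^2$. Their second moments are at most $\|f-g\|_m^2$ and $4\|f-\eta\|_m^2$.

At confidence level $\delta/(4M)$, the choice of $n$ gives
$$
s=O\big((d\log N_m+\log(M/\delta))/N_m\big)\le r_m^2/12 .
$$
The AM–GM inequality then yields (3) and (4). Thus $\mathbb P(\mathcal E)\ge1-\delta/2$.

On $\mathcal E$, Lemma 5 gives $\mu(R_m)\le2592\,\theta\,2^{-m}$ for every $m$; the case $m=1$ is trivial. This is exactly (5) for $\kappa=\gamma/(36\sqrt\theta)$. Lemma 7 therefore applies to every $\bar f\in\mathcal F$. The event $\mathcal E$ does not depend on $\bar f$, so taking the infimum proves (1) and Corollary 1.

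Given the past, the number of labels in epoch $m$ is binomial. If (3) held in the previous epoch, its mean is $N_m\mu(R_m)\le2592\,\theta n$. By Chernoff's bound, the total is $O(\theta nM)$ except with additional probability $\delta/2$.

Finding the layer $L_m$ that contains a point takes at most $M$ tests, each with $O(1/\gamma)$ oracle calls. The algorithm draws $O(2^Mn)=O(\theta n/\varepsilon)$ points, which gives the stated number of calls. ∎

### C.1 Supporting lemmas

Throughout this subsection we assume (2) and work on $\mathcal E$.

**Lemma 4.** *If $x\in L_m$, then every $f\in\mathcal F$ with $\sum_{S_m}(f-\widehat f_m)^2\le\beta$ satisfies $|f(x)-\widehat f_m(x)|\le19a$. If $x\in R_{m+1}$, then some $f\in\mathcal F$ satisfies $|f(x)-\widehat f_m(x)|>\gamma/3$ and $\|f-\widehat f_m\|_m\le12r_m$.*

*Proof.* Suppose $f$ violates the first claim, and take a grid point $z$ within $a$ of $f(x)$. Then $|z-\widehat f_m(x)|\ge18a$, and the objective in step 3 is at most $2\beta$ at $f$. So $x$ is unresolved, a contradiction.

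For the second claim, let $f$ be the minimizer in step 3. It has $|f(x)-z|\le\sqrt2a$, so $|f(x)-\widehat f_m(x)|>16a=\gamma/3$. It also has $\sum_{S_m}(f-\widehat f_m)^2\le64N_mr_m^2$. By (3), $\|f-\widehat f_m\|_m^2\le129r_m^2$. ∎

The next lemma holds in every epoch, whether or not the confidence intervals are valid. Let $\Psi_m=\inf_{f\in\mathcal F}\|f-\eta\|_m^2$. By (2), $\Psi_m$ is nonincreasing.

**Lemma 5.** *For all $m\le M$ and $\lambda\in\Lambda$,*
$$
\mu(R_{m+1})\le1296\,\theta\,2^{-m},\qquad\|\widehat f_m-\eta\|_m^2\le(1+\lambda)\Psi_m+r_m^2/\lambda .
$$

*Proof.* Apply Definition 1 with center $\widehat f_m$, measure $v_m\,d\mu$ and radius $12r_m$. Since $v_m=1$ on $R_{m+1}$, Lemma 4 gives $\mu(R_{m+1})\le\theta(12r_m)^2/(\gamma/3)^2$. This is the first bound.

By (4) and the optimality of $\widehat f_m$, every $f\in\mathcal F$ satisfies
$$
(1-\tfrac\lambda3)\|\widehat f_m-\eta\|_m^2\le(1+\tfrac\lambda3)\|f-\eta\|_m^2+\tfrac{2r_m^2}{3\lambda}.
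$$
The second bound follows because $1+\frac\lambda3\le(1+\lambda)(1-\frac\lambda3)$ and $1-\frac\lambda3\ge\frac23$. ∎

Now fix $\bar f\in\mathcal F$ and write $A=A_\kappa(\bar f)$. Let $m_0$ be the least $m\ge1$ with $A>r_m^2$, or $\infty$ if there is none. Let $m_1=\min(M,m_0+J)$. Whenever (5) holds,
$$
\Psi_m\le\|\bar f-\eta\|_m^2\le2r_m^2+A.\tag{6}
$$

**Lemma 6.** *If $m<m_0$ and (5) holds at $m$, then $\|\widehat f_m-\bar f\|_m\le5r_m$, and $|\widehat f_m-\bar f|\le19a$ on $L_m$.*

*Proof.* By (6), $\|\bar f-\eta\|_m^2\le3r_m^2$. Lemma 5 with $\lambda=1$ gives $\|\widehat f_m-\eta\|_m^2\le7r_m^2$. Hence $\|\widehat f_m-\bar f\|_m^2\le20r_m^2$. By (3), $\sum_{S_m}(\bar f-\widehat f_m)^2\le31N_mr_m^2\le\beta$, and Lemma 4 applies. ∎

**Lemma 7.** *Suppose (5) holds for all $m\le\min(m_0,M)$, and epochs $1,\dots,m_1$ are completed. Then (1) and Corollary 1 hold with $A$ in place of $A_\kappa$.*

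*Proof.* Let $e=|\widehat g-\eta|$. Let $U=R_{M+1}$ if $m_1=M$, and $U=\emptyset$ otherwise. We first show that
$$
\int_{\mathcal X\setminus U}e^2\,\mathbb 1(e>\gamma/2)\,d\mu\le60A.\tag{7}
$$

*Layers with $m<m_0$.* Suppose $x\in L_m$ and $e(x)>\gamma/2=24a$. By Lemma 6, $|\bar f(x)-\eta(x)|>5a>\kappa$. Also $e(x)\le|\bar f(x)-\eta(x)|+19a\le5|\bar f(x)-\eta(x)|$. The layers are disjoint, so together they contribute at most $25A$.

*Layers with $m_0\le m\le m_1$.* Write $m=m_0+i$ and take $\lambda=2^{-i/2}$. By (6), $\Psi_m\le\Psi_{m_0}\le3A$. Also $r_m^2<2^{-i}A$. By (2), $v_m-v_{m+1}\ge\frac12\mathbb 1_{L_m}$. Therefore, using Lemma 5,
$$
\begin{aligned}
\frac12\int_{L_m}(\widehat f_m-\eta)^2d\mu
&\le\|\widehat f_m-\eta\|_m^2-\|\widehat f_m-\eta\|_{m+1}^2\\
&\le(1+\lambda)\Psi_m+r_m^2/\lambda-\Psi_{m+1}\\
&\le\Psi_m-\Psi_{m+1}+4A\,2^{-i/2}.
\end{aligned}
$$
The right side sums to at most $3A+4A/(1-2^{-1/2})\le17A$. So these layers contribute at most $34A$.

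*The remaining points.* If $m_1=M$, these points form $U$. Otherwise $m_1=m_0+J$. Since $2^J\ge1296\,\theta/\gamma^2$, Lemma 5 gives $\mu(R_{m_1+1})\le r_{m_0}^2<A$. This proves (7).

It remains to convert (7) into the stated bounds. The set $U$ has probability at most $\varepsilon$, and $\widehat h$ does not abstain on it. At a point $x$, the label opposite to $h^\star(x)$ has excess error $|2\eta(x)-1|$, and abstention has excess error $|\eta(x)-\frac12|-\gamma$.

Suppose $e(x)\le\gamma/2$. Then $\widehat h$ either predicts $h^\star(x)$ or abstains properly, so its excess error is nonpositive. The classifier $\check h$ can differ from $h^\star(x)$ only if $|2\eta(x)-1|\le\gamma$.

Suppose $e(x)>\gamma/2$. Then either classifier has excess error at most $2e\le4e^2/\gamma$. The indicator of an improper abstention is at most $4e^2/\gamma^2$. Integrating and applying (7) finishes the proof. ∎

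## D Proofs of results in Section 3

**Proof of Theorem 5.** We hide $\bar f$ among random decoy functions. The labels will be uncorrelated with $\bar f$ and $\bar f^2$, which are the only features of $\bar f$ that a square loss depends on.

*Step 1: the construction.* Let $b=\frac12+2\gamma$. Consider an alphabet of four symbols $\omega$, each carrying two numbers $u(\omega)$ and $w(\omega)$, with the following law $\pi$.

| Symbols | $u$ | $w$ | Total probability, split equally between the two signs |
|---|---|---|---|
| accurate | $\pm4\gamma$ | $u$ | $p_1=t^2/(t^2+64\gamma^2)$ |
| inaccurate | $\pm t/2$ | $-u$ | $p_2=64\gamma^2/(t^2+64\gamma^2)$ |

Direct calculation gives
$$
\mathbb E_\pi w=\mathbb E_\pi[wu]=\mathbb E_\pi[wu^2]=0,\qquad\mathbb E_\pi w^2=32\gamma^2p_1=p_2t^2/2.\tag{8}
$$
Let $p=\frac12\min(p_1,p_2)$ be the smallest atom of $\pi$. The assumptions imply $1/p\le\theta_0/\gamma^2$ and $\mathbb E_\pi w^2\le p/16$.

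Let $C_0$ be the constant of Lemma 8, and set
$$
k=\Big\lfloor\frac{c_1\theta_0}{\log(\theta_0/\gamma)}\Big\rfloor,\quad N=\big\lceil e^k(\theta_0/\gamma)^{C_1}\big\rceil,\quad\zeta=p^{C_0k},\quad K=\Big\lceil\frac{C_1N}\zeta\log\frac N\zeta\Big\rceil .
$$
We first choose $C_1$ large. Since $\log((K+1)N)=O(k\log(\theta_0/\gamma))$, we can then choose $c_1$ so that $\log((K+1)N)\le\theta_0/1000$. Finally, we choose $C$ and $c$ in the theorem so that $k\ge20$ and the learner's budget $T$ is at most $e^{k/4}$.

Let $\mu$ be uniform on $\mathcal X=[N]$. A string $\omega$ of $N$ symbols defines $f_\omega(x)=b+u(\omega_x)$. Draw $K$ decoy strings and one more string $\omega^\star$ independently from $\pi^N$. Let $\mathcal F$ consist of the corresponding functions, and set
$$
\bar f=f_{\omega^\star},\qquad\eta(x)=b+w(\omega^\star_x).
$$
The oracle breaks ties by a fixed order in which $\bar f$ comes last. Below, "with high probability" means with probability at least $0.99$.

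*Step 2: properties (a) and (b).* Let $s=\lfloor\theta_0/4\rfloor$. Fix $s+1$ of the drawn functions, $f_0,\dots,f_s$, and distinct points $x_1,\dots,x_s$. For $1\le j<i\le s$, consider the event that $f_i(x_j)-b$ and $f_0(x_j)-b$ have opposite signs. These $\binom s2$ events are independent fair coins. Each one forces $|f_i(x_j)-f_0(x_j)|\ge\min(t,8\gamma)$.

In an eluder sequence at any scale $\Delta\le8\gamma$, at most $s(1+64\gamma^2/t^2)$ of these events can occur. Since $t\ge C\gamma/\sqrt{\theta_0}$, this is at most $\frac14\binom s2$. By Hoeffding's inequality, so few occur with probability at most $e^{-s(s-1)/16}$.

There are at most $((K+1)N)^{s+1}$ choices of functions and points. So with high probability $\mathfrak e(\mathcal F,\Delta)<s$ for all $\Delta\le8\gamma$, and Lemma 1 gives (a).

With high probability, the fraction of inaccurate symbols in $\omega^\star$ lies in $[p_2/2,2p_2]$. Then
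$$
32\gamma^2p_1\le A\le128\gamma^2p_1,\tag{9}
$$
which gives (b).

*Step 3: the oracle never returns $\bar f$.* Draw one label $y_x\sim\mathrm{Bernoulli}(\eta(x))$ for each $x$, and use it whenever $x$ is sampled. This reproduces the true sampling process unless some point is sampled twice, which has probability at most $T^2/N$.

Given all these labels, the symbols $\omega^\star_x$ are independent, with laws
$$
\pi_x=\Big(1+\frac wb\Big)\pi\ \text{ if }y_x=1,\qquad\pi_x=\Big(1-\frac w{1-b}\Big)\pi\ \text{ if }y_x=0 .
$$
We have $\pi/2\le\pi_x\le2\pi$ and $\chi^2(\pi_x\|\pi)\le5\,\mathbb E_\pi w^2\le p$. By (8), $u$ and $u^2$ have the same means under $\pi_x$ as under $\pi$.

Any oracle call maximizes a score $S(\omega)=\sum_x\ell_x(\omega_x)$, where each $\ell_x$ is a polynomial of degree at most two in $u(\omega_x)$. The superlevel sets of such scores are halfspaces in the $2N$ coordinates $u(\omega_x),u(\omega_x)^2$. They therefore form a class of VC dimension at most $2N+1$.

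The $\varepsilon$-net theorem (Haussler and Welzl, 1987) says that, for VC dimension $V$, a sample of size $O(\frac V\zeta\log\frac V\zeta)$ meets every set of mass at least $\zeta$ with high probability. Assume the decoys do so.

Consider the *ideal run*, in which the oracle minimizes over the decoys only. Condition on the decoys, all labels, the sampled points and the learner's coins. This fixes the ideal run, while $\omega^\star$ has law $\bigotimes_x\pi_x$.

For each call in the ideal run, the strings that strictly outscore every decoy form a superlevel set containing no decoy. Its $\pi^N$-mass is thus below $\zeta$. By Lemma 8, it contains $\omega^\star$ with probability below $3e^{-k}$. Hence the real and ideal runs coincide except with probability $3Te^{-k}+T^2/N\le0.01$.

*Step 4: the ideal run has large error.* Keep the conditioning of Step 3. At any $x$, the conditional mean of $\eta(x)-\frac12$ is at least $2\gamma-32\gamma^2/(1-b)\ge\gamma$. So predicting $1$ has the smallest conditional expected loss of the three actions.

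Predicting $1$ has nonnegative excess error. This excess error equals $4\gamma$ at the accurate symbol with $u=-4\gamma$, which has conditional probability at least $p_1/4$. Every action at $x$ therefore has conditional expected excess error at least $\gamma p_1$.

The $N$ pointwise excess errors are conditionally independent and lie in $[-1,1]$. By Hoeffding's inequality, their average is at least $\gamma p_1/2$ with high probability. By (9), this is at least $A/(256\gamma)$.

*Step 5: the case $t\le\gamma$.* Functions in $\mathcal F$ differ by at most $8\gamma$, so (a) holds at all scales. The table shows that $|\eta-\frac12|>\gamma$ and $h_{\bar f}=h^\star$.

The classifiers of two independent strings disagree at each point with probability at least $p_1/2$. By Hoeffding's inequality and a union bound, with high probability all pairs disagree on mass at least $p_1/4$. Every decoy classifier then has excess error at least $\gamma p_1/2\ge\gamma/(2\theta_0)$. Since $\log_2|\mathcal F|\le\theta_0$, empirical risk minimization finds $h^\star$ from $O(\theta_0^3/\gamma^2)$ labels.

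All the events above hold together with probability at least $0.9$ over the instance and the run. Some fixed instance therefore has the stated properties. ∎

**Proof of Proposition 1.** Let $N=\lfloor\gamma/(2\varepsilon)\rfloor$, $b=\frac12+2\gamma$ and $t=2\gamma/\sqrt{\theta_0}\le\gamma/3$. On $[N]$ with the uniform marginal, define for $i\in[N]$
$$
\eta_i(x)=b-4\gamma\,\mathbb 1(x=i),\qquad f_i(x)=\eta_i(x)+t\,\mathbb 1(x<i).
$$
Let $\mathcal F=\{f_1,\dots,f_N\}$. For fixed $(x,z)$, the indicator $\mathbb 1(f_i(x)>z)$ changes at most twice as $i$ grows. Three such pairs produce at most seven patterns, so the pseudo dimension is at most $2$.

Consider a star at scale $\gamma/3$ centered at $f_j$. Apart from at most one pair whose point is $j$, every pair has the form $(i,f_i)$. Among the pairs on one side of $j$, take the one farthest from $j$. Its function differs from $f_j$ by $t$ at all the other points on that side. So each side has at most $1+\gamma^2/(9t^2)$ pairs. By Lemma 1, $\theta\le12+2\theta_0/9\le\theta_0$.

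Under $\eta_i$, any action other than $h^\star(x)$ at any point costs at least $\gamma/N>\varepsilon$. The learner must therefore identify $i$. Couple its run with a run under the constant $\eta\equiv b$; the two agree until $i$ is queried. For uniformly random $i$, a learner with $q$ labels thus succeeds with probability at most $(q+1)/N$. ∎

### D.1 Supporting lemma

**Lemma 8 (Tail comparison).** *There is a universal constant $C_0$ with the following property. Let $\pi$ be a law on a finite alphabet whose atoms are all at least $p$, where $0<p\le\frac12$. Let $\pi_1,\dots,\pi_N$ satisfy $\pi/2\le\pi_x\le2\pi$ and $\chi^2(\pi_x\|\pi)\le p$. Let $S(\omega)=\sum_x\ell_x(\omega_x)$, where each $\ell_x$ has the same mean under $\pi_x$ as under $\pi$. Put $P=\pi^N$ and $Q=\bigotimes_x\pi_x$. Then, for every real $s$ and integer $k\ge1$,*
$$
Q(S\ge s)\ge3e^{-k}\quad\Longrightarrow\quad P(S\ge s)\ge p^{C_0k}.
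$$

*Proof.* We may assume all means are zero. Let $j=81k$ and $m=\lceil4j/p\rceil$. Add coordinates with $\ell_x=0$ and $\pi_x=\pi$ if necessary, so that $N\ge m$. Order the coordinates by decreasing range $\max\ell_x-\min\ell_x$, and let $\rho$ be the range of $\ell_m$.

Write $S=H+T$, where $H$ is the sum of the first $m$ terms. Let $\sigma^2=\mathrm{Var}_P\,T$. Each term of $T$ is bounded by $\rho$ in absolute value, and $\mathrm{Var}_Q\,T\le2\sigma^2$.

*The first $m$ terms.* By Bernstein's inequality, $Q(T>2\sigma\sqrt k+\rho k)\le e^{-k}$.

Fix a minimizing and a maximizing symbol for each $\ell_x$. Under $Q$, the number of coordinates $x\le m$ showing their minimizing symbol has mean at least $mp/2\ge2j$. By Chernoff's bound, it is below $j$ with probability at most $e^{-k}$.

Let $E$ be the set of configurations of the first $m$ coordinates that show at least $j$ minimizing symbols and have $H\ge s-2\sigma\sqrt k-\rho k$. The hypothesis and the two bounds above give $Q(E)\ge e^{-k}$. By Cauchy–Schwarz,
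$$
P(E)\ge Q(E)^2(1+p)^{-m}\ge e^{-O(k)}.
$$

In each configuration of $E$, replace the first $j$ minimizing symbols by maximizing ones. This raises $H$ by at least $j\rho$ and multiplies the $P$-probability by at least $p^j$. Each image has at most $\binom mj\le(5e/p)^j$ preimages. Therefore
$$
P\big(H\ge s-2\sigma\sqrt k+80\rho k\big)\ge p^{O(k)}.\tag{10}
$$

*The remaining terms.* We claim that
$$
P\big(T\ge2\sigma\sqrt k-80\rho k\big)\ge\tfrac14e^{-400k}.\tag{11}
$$
If $\sigma\le20\rho\sqrt k$, the threshold is at most $-2\sigma$, and Chebyshev's inequality suffices.

Otherwise let $\lambda=10\sqrt k/\sigma$, so that $\lambda\rho<\frac12$. For $|z|\le1$ we have $1+z+z^2/3\le e^z\le1+z+z^2$. Applying this to each term gives
$$
\mathbb E_Pe^{\lambda T}\ge e^{\lambda^2\sigma^2/4}=e^{25k},\qquad\mathbb E_Pe^{2\lambda T}\le e^{4\lambda^2\sigma^2}=e^{400k}.
$$
By the Paley–Zygmund inequality, $e^{\lambda T}\ge\frac12e^{25k}$ with probability at least $\frac14e^{-400k}$. On that event $T\ge2\sigma\sqrt k$, which proves (11).

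Since $H$ and $T$ are independent, the lemma follows by multiplying (10) and (11). ∎

## E Omitted details for Section 4.1

**Proof of Theorem 6.** We analyze the run with no budget, and then show that the budget does not interrupt it too early. By Lemma 1, $\theta\le4\mathfrak e$. So $\kappa\le\gamma/(36\sqrt\theta)$, and the notation of Appendix C applies. The weights are now
$$
v_m=2^{-m}\Big(2+\sum_{j=2}^m2^{j-1}\mathbb 1_{R_j}\Big),
$$
and they satisfy (2).

*Concentration.* For the sums over $S_m$ in (3) and (4), the conditional means add up to $N_m\|f-g\|_m^2$ and $N_m\|f-\eta\|_m^2$. The conditional second moments add up to at most $N_m\|f-g\|_m^2$ and $4N_m\|f-\eta\|_m^2$.

Apply Lemma 3 with $\xi=\frac12$ and $\xi=\lambda/12$, respectively, and take a union bound over $f$, $g$ and $\lambda\in\Lambda$. Since $N_mr_m^2=n\gamma^2$ for every $m$, the choice of $n$ gives $\mathbb P(\mathcal E)\ge1-\delta/2$. No union bound over epochs is needed.

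Apply Lemma 3 also to the query indicators. With probability at least $1-\delta/2$, for all $m$,
$$
|S_m|\le\tfrac32N_m\int v_m\,d\mu+n.\tag{12}
$$
Assume both events hold. Fix $\bar f\in\mathcal F$, and define $m_0$ and $m_1$ as in Appendix C.1.

*Condition (5) holds for $m\le\min(m_0,M)$.* We use induction on $m$; the case $m=1$ is immediate. Let $2\le j\le m$ and $x\in R_j$. Lemmas 4 and 6 apply to epoch $j-1$. They show that either $\widehat f_{j-1}$ or the function supplied by Lemma 4 is a function $g$ with
$$
|g(x)-\bar f(x)|>\gamma/6,\qquad\|g-\bar f\|_j\le\|g-\bar f\|_{j-1}\le17r_{j-1}.
$$

Build an auxiliary random sequence as follows. For $j=2,\dots,m$, draw $2^{j-1}$ points from $\mu$. Keep each point that lies in $R_j$ independently with probability $q=1/41616$.

Take a kept point from block $j$, and its function $g$. The sum of $(g-\bar f)^2$ over the earlier kept points has conditional mean at most
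$$
q\,2^j\|g-\bar f\|_j^2\le578\,q\gamma^2=\tfrac12(\gamma/6)^2 .
$$
So this sum is at most $(\gamma/6)^2$ with probability at least $\frac12$. The kept points for which this happens form an eluder sequence at scale $\gamma/6$ centered at $\bar f$. Taking expectations,
$$
\frac q2\sum_{j=2}^m2^{j-1}\mu(R_j)\le\mathfrak e .
$$
Hence $2^m\int v_m\,d\mu\le2+83232\,\mathfrak e\le2\gamma^2/\kappa^2$, which is (5).

*The budget suffices.* We have just shown that $N_m\int v_m\,d\mu=O(\mathfrak en)$ for $m\le\min(m_0,M)$. By Lemma 5, each later epoch $j$ increases this quantity by $2^{j-1}n\mu(R_j)\le1296\,\theta n=O(\mathfrak en)$. By (12), $|S_{m_1}|=O(\mathfrak enJ)$. With a large enough constant in the budget, epochs $1,\dots,m_1$ are completed. Lemma 7 now applies, and we take the infimum over $\bar f$. ∎

## F Omitted details for Section 4.2

### F.1 Algorithm and main result

Rescale functions and labels by $z\mapsto2z-1$, so that $\mathcal F\subseteq[-1,1]^{\mathcal X}$ and $y\in\{\pm1\}$. This does not change $\bar\theta$. The benchmark in Theorem 7 becomes $\frac12(1-\sup_f\mathbb E[fy])$.

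A function $h:\mathcal X\to[-1,1]$ defines a classifier that predicts $\mathrm{sign}\,h(x)$ with probability $|h(x)|$ and abstains otherwise. We set $\mathrm{sign}\,0=1$. The Chow's error of this classifier is $\frac12(1-G(h))$, where
$$
G(h)=\mathbb E\big[hy+2\gamma(1-|h|)\big].
$$
It suffices to find $h$ with $G(h)\ge\sup_f\mathbb E[fy]-2\varepsilon$.

Draw a pool $x_1,\dots,x_N$ of size $N=\lceil C(d+\log(1/\delta))/\varepsilon^2\rceil$, with hidden labels $y_i$. Let $G_N$ be the pool version of $G$. For $\sigma\in\{\pm1\}^N$, define
$$
D(h,\sigma)=P_N|h-\sigma|=P_N(1-h\sigma),\qquad s_i(\sigma)=\sup_{f\in\mathcal F}\frac{|f(x_i)-\sigma_i|}{ND(f,\sigma)+1}.
$$
We call $s_i(\sigma)$ the *sensitivity* of point $i$. Because $\sigma$ takes values in $\{\pm1\}$, the distance $D(\cdot,\sigma)$ is affine on $\mathrm{conv}\,\mathcal F$.

One oracle call with targets $Bc_i$ maximizes $\sum_ic_if(x_i)$ up to an error of $N/(2B)$. We can therefore perform linear optimization over $\mathcal F$ to any accuracy.

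---

**Algorithm 3** Agnostic active learning with abstention

Set $\lambda=\gamma/4$, $\alpha=\lambda/4$ and $M=\lceil\log_2(1/\varepsilon)\rceil$. Set $K=C\alpha^{-2}(d\log(N/\alpha)+\log(M/\delta))$ and $\sigma^0\equiv1$.

For $m=1,\dots,M$, with $\sigma=\sigma^{m-1}$:

1. Compute $\widehat s_i$ with $\max(s_i(\sigma),1/N)\le\widehat s_i\le4s_i(\sigma)+2/N$.
2. Query each $y_i$ independently with probability $q_i=\min(1,K\widehat s_i)$. Define
$$
\widehat\Gamma(h)=\frac1N\sum_{i\text{ queried}}\frac{(h(x_i)-\sigma_i)\,y_i}{q_i}.
$$
3. Find $h_m\in\mathrm{conv}\,\mathcal F$ such that, for all $f\in\mathcal F$,
$$
\widehat\Gamma(f)-\widehat\Gamma(h_m)\le2\lambda P_N[(f-h_m)h_m]+\varepsilon/4 .
$$
4. Set $\sigma^m=\mathrm{sign}\,h_m$ on the pool.

Return the classifier defined by $\bar h=\sum_m2^mh_m/\sum_m2^m$.

---

**Proof of Theorem 7.** *Computation.* For step 1, maximize the affine function $|f(x_i)-\sigma_i|-\tau(ND(f,\sigma)+1)$ to accuracy $1/N$, for $\tau=\frac1N,\frac2N,\frac4N,\dots$. A positive value shows that $s_i>\tau$. A nonpositive value shows that $s_i\le\tau+1/N$. Take $\widehat s_i=2\tau$ at the first nonpositive value.

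Step 3 asks for Frank–Wolfe duality gap at most $\varepsilon/4$ in maximizing $\widehat\Gamma(h)-\lambda P_Nh^2$ over $\mathrm{conv}\,\mathcal F$. The curvature constant of this objective is at most $1$. So $O(1/\varepsilon)$ approximate linear optimizations suffice (Jaggi, 2013, Theorem 2).

*Labels.* By Lemma 9, $\sum_iq_i=O(K\bar\theta\log^2N)$ in every round. Chernoff's bound gives the stated total.

*Estimation.* Fix a round and $f\in\mathcal F$, and let $V=ND(f,\sigma)+1$. Each random term of $N\widehat\Gamma(f)$ is at most $V/K$ in absolute value, and their total variance is at most $V^2/K$. By Bernstein's inequality, $N\widehat\Gamma(f)$ is within $\alpha V/2$ of its mean, except with probability $2e^{-c\alpha^2K}$.

Take a union bound over the rounds and over a sup-norm $\alpha/(10N^2)$-net of $\mathcal F$ on the pool. Since $q_i\ge1/N$, passing from the net to $\mathcal F$ adds at most $\alpha/2$. So, with probability at least $1-\delta/3$, in every round and for all $h\in\mathcal F$,
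$$
\big|\widehat\Gamma(h)-P_N[(h-\sigma)y]\big|\le\alpha\big(D(h,\sigma)+1/N\big).\tag{13}
$$
The left side is convex in $h$ and the right side is affine, so (13) extends to $\mathrm{conv}\,\mathcal F$.

*Telescoping.* Fix $f\in\mathcal F$. Write $D_m=D(f,\sigma^m)$ and $u_m=P_N(1-|h_m|)$. Pointwise, $fh_m\le f\sigma^m+1-|h_m|$ and $h_m^2\ge2|h_m|-1$. Hence
$$
P_N[(f-h_m)h_m]\le-D_m+3u_m.
$$
The triangle inequality gives $D(h_m,\sigma^{m-1})\le u_m+D_m+D_{m-1}$. Combining these two bounds with step 3 and (13),
$$
P_N[(f-h_m)y]\le2\lambda(3u_m-D_m)+\alpha\big(2D_{m-1}+D_m+u_m+2/N\big)+\varepsilon/4 .
$$
By the choice of $\lambda$ and $\alpha$, this implies
$$
P_N[fy]-G_N(h_m)\le\lambda\big(D_{m-1}/2-D_m\big)+\varepsilon/2 .
$$
Multiply by $2^m$ and sum over $m$. The distances telescope to $D_0-2^MD_M\le2$. Since $G_N$ is concave,
$$
P_N[fy]-G_N(\bar h)\le2\lambda2^{-M}+\varepsilon/2\le\varepsilon .
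$$

*Generalization.* The class $\mathrm{conv}\,\mathcal F$ has the same Rademacher complexity as $\mathcal F$. This is $O(\sqrt{d/N})$ by the covering bound of Haussler (1995) and chaining. By the contraction and bounded-difference inequalities, with probability at least $1-\delta/3$, both $|G_N(h)-G(h)|$ and $|P_N[hy]-\mathbb E[hy]|$ are at most $\varepsilon/2$ on all of $\mathrm{conv}\,\mathcal F$. Thus $G(\bar h)\ge\mathbb E[fy]-2\varepsilon$ for every $f\in\mathcal F$. ∎

### F.2 Supporting lemma

**Lemma 9.** *For every pool and every $\sigma\in\{\pm1\}^N$, $\sum_is_i(\sigma)=O(\bar\theta\log^2N)$.*

*Proof.* For each $i$, choose $f_i$ attaining at least half of the supremum $s_i$. Assign $i$ to the least $r\in\{1,2,4,\dots\}$ with $ND(f_i,\sigma)\le r$. Then $s_i\le4|f_i(x_i)-\sigma_i|/r$. There are $O(\log N)$ values of $r$, so it suffices to show that each contributes $O(\bar\theta\log N)$.

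Fix $r$, and let $f_0$ be any one of the functions assigned to it. For each $i$ assigned to $r$, put $g_i=f_i-f_0$. Then $\sum_j|g_i(x_j)|\le2r$, and
$$
s_i\le\frac4r\big(|f_0(x_i)-\sigma_i|+|g_i(x_i)|\big).
$$
The first terms sum to at most $4$. So do the second terms for which $|g_i(x_i)|\le1/N$. Split the other indices into $O(\log N)$ groups $W$, on each of which $|g_i(x_i)|\in(\Delta,2\Delta]$ for some $\Delta$.

Keep each index of $W$ independently with probability $\Delta/(4r)$. For a kept $i$, the sum of $|g_i(x_j)|$ over the other kept $j$ has mean at most $\Delta/2$. It is therefore at most $\Delta$ with probability at least $\frac12$. So there is a set $I\subseteq W$ with $|I|\ge|W|\Delta/(8r)$ such that $\sum_{j\in I}g_i(x_j)^2\le5\Delta^2$ for every $i\in I$.

Apply Definition 1 with center $f_0$, the measure $\sum_{j\in I}\delta_{x_j}$ and radius $\sqrt5\Delta$. It gives $|I|\le5\bar\theta$. The group therefore contributes at most $8\Delta|W|/r\le320\,\bar\theta$. ∎
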